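# COMPRESSIVE RECOGNITION UNDER RIGID MOTION: exp(Θ(√log N)) BITS FOR THE HARDEST SCENE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two frames of about $N$ pixels, modeled as Lipschitz functions, are compressed separately using shared randomness. A decoder must accept, with high probability, every pair that some rigid motion brings within distance $r$. It must rarely accept a pair at distance at least $cr$ when the second frame is drawn independently from a scene distribution. For every distribution, every fixed $c>1$ and every $r\ge N^{-1/2}$, we show that $\exp(O(\sqrt{\log N}/c))$ bits per frame suffice at constant error. The encoder is nonlinear and needs only sample images from the distribution.

We also construct a distribution of textures on which every encoder needs $\exp(\Omega(\sqrt{\log N}/c))$ bits. Below that size, the rotation between two such frames cannot be estimated appreciably better than by guessing. The constants in both exponents are absolute for $c\ge2$. The upper bound also holds for every finite orthogonal group, with its order in place of $N$.

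## REFERENCES CITED

[1] B. Gardiner, R. Gupta, P. Indyk, E. Price, Y. Rachlin, C. Yu, *Compressive sensing with local geometric features*, US Patent 9,213,916 B2, 2015.

[2] H. Ohlsson, Y. Eldar, A. Yang, S. Sastry, *Compressive shift retrieval*, arXiv:1303.4996.

[3] M. Crouch, A. McGregor, *Periodicity and cyclic shifts via linear sketches*, APPROX 2011.

[4] S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat, P. Uznański, *Improved circular k-mismatch sketches*, APPROX 2020.

[5] H. Shafieasl, J. Phillips, *Rotation-invariant sketches for cyclic signals and shape comparison*, arXiv:2605.27498.

[6] Y. Bao, A. Baweja, N. Menand, E. Waingarten, N. White, T. Zhang, *Average-distortion sketching*, 2024.

[7] D. Gavinsky, *Quantum versus classical simultaneity in communication complexity*, arXiv:1705.07211.

[8] A. Frieze, R. Kannan, *Quick approximation to matrices and applications*, Combinatorica, 1999.

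[9] A. Andoni, I. Razenshteyn, *Optimal data-dependent hashing for approximate near neighbors*, STOC 2015.

[10] M. Charikar, *Similarity estimation techniques from rounding algorithms*, STOC 2002.

[11] T. Bendory, I. Hadi, N. Sharon, *Compactification of the rigid motions group in image processing*, arXiv:2106.13505.

[12] L. Barnes, Y. Han, A. Özgür, *Lower bounds for learning distributions under communication constraints via Fisher information*, JMLR, 2020.

[13] G. Myerson, *How small can a sum of roots of unity be?*, Amer. Math. Monthly, 1986.

[14] Z. Nie, A. Wang, *Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry*, J. Combin. Theory A, 2015.

## BACKGROUND

### 1. Field

This paper concerns the comparison of separately compressed images, and in particular the number of bits needed when their relative pose is unknown.

### 2. Description of Background

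Gardiner et al. [1] propose to navigate from compressed frames without reconstructing them. They determine translation from coprime folds and rotation from histograms of gradient angles, and they test the two methods separately. This leaves open how small the sketches can be when both motions occur together. The most basic task in that setting is to recognize that two frames show the same scene.

Much of the earlier theory treats one motion at a time. Shift retrieval is studied in [2]. Sketches of square-root size approximate the distance under cyclic shifts [3, 4], and [5] treats rotations about a known center. For general rigid motions, the direct approach of hashing every pose leads to sketches of size polynomial in $N$. Our guarantee is worst-case for close pairs and average-case for distant pairs. It is a threshold form of the average-distortion sketching that [6] introduced and studied for $\ell_p$ spaces.

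The closest lower bound is Gavinsky's [7]. He compares strings up to a cyclic shift and a mask from a small-bias set of polynomial size, and proves a polynomial bound against independent strings. His transformations do not form a group. Our upper bound shows that a group of polynomial order cannot be that hard.

## SUMMARY

For every scene distribution and every fixed $c>1$, recognition with error $\varepsilon$ at a threshold $r\ge N^{-1/2}$ is possible with

$$\exp\big(O(\sqrt{\log N}/c)\big)\cdot\log(N/\varepsilon)$$

bits per frame (Theorem 9). The encoder separates an image into a part with a short description and a residual that is nearly orthogonal to all poses of the residuals of unrelated images. An invariant of low degree then compares the residuals. The decomposition is in the spirit of [8, 9], and the final comparison uses the sign bits of [10].

The exponent is optimal up to a constant factor for the hardest distribution, even among arbitrary encoders (Theorem 13). The hard texture is a sum of plane waves with random phases. Rotation permutes the waves and translation masks their phases. These play the roles of Gavinsky's shift and mask, although our analysis is different and builds on the Fisher information bound of [12].

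The main obstacle is arithmetic. The wave directions must be nearly invariant under many rotations, yet no short signed sum of them may be tiny. For equally spaced directions this leads to Myerson's problem on sums of roots of unity [13]. Lemma 10 avoids that problem by using a random progression of high dimension.

## DETAILED DESCRIPTION

### 1. Class of Images and Definitions

**Definition 1.** A *frame* is a 1-Lipschitz function $x:\mathbb R^2\to\mathbb R$ that vanishes outside the disc of radius $n$ about the origin. The unit of length is one pixel, and $N=n^2$. The distance between frames is

$$d(x,y)=\inf_g\|y-x\circ g\|_{L^2},$$

where $g$ ranges over the motions $p\mapsto R_\theta p+b$.

**Definition 2.** Let a compact group $G$ act continuously and orthogonally on a separable real Hilbert space. Let $\mathcal X$ be an invariant subset, and put $d(x,y)=\min_g\|x-gy\|$. The action is *$(n,\kappa)$-resolved at scale $r$* if there is a set $G_0\subset G$ with $|G_0|\le n^\kappa$ such that every $g\in G$ has a $g_0\in G_0$ with

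$$\sup_{x\in\mathcal X}\|gx-g_0x\|\le r/n.$$

A finite group qualifies at every scale, with $\kappa=1$ and any $n\ge|G|$.

**Definition 3.** In either setting, let $\mu$ be a distribution on images. An *$m$-bit recognition scheme* for $(\mu,r,c,\varepsilon)$ uses shared randomness to encode each image separately into $m$ bits. Its decoder sees the two sketches and satisfies:

- (i) If $d(x,y)\le r$, it accepts with probability at least $1-\varepsilon$.
- (ii) For every fixed $x$, if $y\sim\mu$, the probability that $d(x,y)\ge cr$ and the decoder accepts is at most $\varepsilon$.

### 2. A Recognition Method for Compact Groups

We work in the setting of Definition 2, with $c\ge c_0>1$ and $\varepsilon\le1/2$. Constants in this section depend only on $c_0$ and $\kappa$, and $n$ is large in terms of them.

#### Normalization

The Gaussian kernel is positive definite, so there are unit vectors $e(x)$ with

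$$\langle e(x),e(y)\rangle=\exp\big(-\|x-y\|^2/(cr)^2\big).$$

The group acts orthogonally on their closed span by $ge(x)=e(gx)$. From now on we write $x$ for $e(x)$. Then $\|gx-g_0x\|\le2/n$. Close pairs have squared orbit distance at most $r_0^2$, and distant pairs have squared orbit distance at least $r_0^2+8\beta$, where

$$r_0^2=2(1-e^{-1/c^2})\le 2/c^2,\qquad r_0^2+8\beta=2(1-e^{-1}).$$

Here $\beta<1/6$, and $\beta$ is bounded below in terms of $c_0$. Set

$$\eta=\frac\beta{10},\qquad \lambda=\frac4\beta+\frac{\sqrt{\ln n}}c,\qquad \gamma=\eta e^{-\lambda},\qquad T=\Big\lceil\frac4{\eta\gamma^2}\Big\rceil,$$

$$\varepsilon'=\frac{\varepsilon}{4T},\qquad \rho=\frac{2\beta}{2\beta+r_0^2},\qquad q=\Big\lceil\frac{\kappa\ln n+6}{\lambda}\Big\rceil.$$

Since $\ln(1/\rho)\le1/(\beta c^2)$, we have

$$\gamma^{-1},\ T,\ \rho^{-q}\ \le\ C\exp\big(C\sqrt{\ln n}/c\big).\tag{1}$$

#### An Invariant Signature

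For a unit vector $u$, define an operator on $L^2(G)$, with Haar probability measure, by

$$W_u\phi=\int\phi(g)\,(gu)^{\otimes q}\,dg.$$

Put $\Psi(u)=(W_uW_u^*)^{1/2}$. Both operators have Hilbert–Schmidt norm one, and $\Psi(gu)=\Psi(u)$.

**Lemma 4.** Let $u,u'$ be unit vectors.

- (a) If $\langle u,gu'\rangle\ge\rho$ for some $g$, then $\langle\Psi(u),\Psi(u')\rangle\ge\rho^{2q}$.
- (b) If $|\langle u,gu'\rangle|\le\sigma$ and $\|gu-g_0u\|\le\Delta$ for all $g$, then $\langle\Psi(u),\Psi(u')\rangle\le|G_0|^{1/2}\sigma^q+q\Delta$.

*Proof.* Write $\Psi,\Psi'$ for the signatures and $\|\cdot\|_p$ for Schatten norms. By polar decomposition, $F:=\|\Psi\Psi'\|_1=\|W_u^*W_{u'}\|_1$. We use the standard comparison for quantum fidelity, which follows from Hölder's inequality:

$$\operatorname{tr}\Psi\Psi'\le F\le\|\Psi^{1/2}\|_4\,\|\Psi^{1/2}\Psi'^{1/2}\|_2\,\|\Psi'^{1/2}\|_4=(\operatorname{tr}\Psi\Psi')^{1/2}.$$

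For (a), replace $u'$ by $gu'$. Then $F\ge\operatorname{tr}W_u^*W_{u'}\ge\rho^q$.

For (b), define $W_0$ like $W_u$, with $g_0u$ in place of $gu$. Then $\|W_u-W_0\|_2\le q\Delta$. The operator $W_0^*W_{u'}$ has rank at most $|G_0|$, and its kernel is bounded by $\sigma^q$. Hence $F\le|G_0|^{1/2}\sigma^q+q\Delta$. ∎

#### The Method

**1. Training.** Start from $\mathcal K_0=\{0\}$ and run rounds $j=0,\dots,T-1$. Let $P_jx$ be the point of $\mathcal K_j$ nearest to $x$, and let $u_j(x)=x-P_jx$ be the *residual*. Draw $M=\lceil\ln(1/\varepsilon')/\varepsilon'\rceil$ fresh samples $y_1,\dots,y_M$ from $\mu$, and set

$$\mathcal K_{j+1}=(1+\gamma^2)\mathcal K_j+\gamma\,\overline{\operatorname{conv}}\{\pm g\,u_j(y_i):g\in G,\ i\le M\}.$$

The samples are part of the shared randomness.

**2. Encoding.** For every round $j$, send:

- a point within $\eta$ of $P_jx$;
- a number in $[0,1]$ within $\eta$ of $\|u_j(x)\|$;
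- the signs of $\lceil80\rho^{-4q}\ln(1/\varepsilon')\rceil$ shared standard Gaussian functionals of $\Psi(u_j(x)/\|u_j(x)\|)$, with arbitrary signs if the residual is zero.

**3. Decoding.** For every round, use the transmitted values to estimate

$$S=\min_g\|P_jx-gP_jy\|^2+\|u_j(x)\|^2+\|u_j(y)\|^2,\qquad U=\|u_j(x)\|\,\|u_j(y)\|.$$

The estimates satisfy $|\tilde S-S|\le13\eta$ and $|\tilde U-U|\le2\eta$. Say that the *signs match* if their fraction of agreements is at least $\frac12+\frac1\pi\arcsin(\frac34\rho^{2q})$.

A round *objects* if $\tilde S>r_0^2+4\beta$ and, in addition, either $\tilde U<\beta/2$ or the signs do not match. Accept if no round objects.

#### Analysis

The sets $\mathcal K_j$ are increasing, compact, convex, symmetric and $G$-invariant. Hence $P_j$ and $u_j$ commute with $G$. The usual properties of convex projection give

$$|\langle u_j(x),z\rangle|\le\langle u_j(x),P_jx\rangle\qquad(z\in\mathcal K_j),\tag{2}$$

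$$\|P_jx-P_jy\|^2+\|u_j(x)-u_j(y)\|^2\le\|x-y\|^2.\tag{3}$$

In particular $\|P_jx\|,\|u_j(x)\|\le1$ and $\|gu_j(x)-g_0u_j(x)\|\le2/n$.

**Step 1.** Call round $j$ *good* for $(x,y)$ if

$$\langle u_j(x),P_jx\rangle\le\eta,\qquad\langle u_j(y),P_jy\rangle\le\eta,\qquad\max_g|\langle u_j(x),gu_j(y)\rangle|\le\gamma.$$

**Lemma 5.** For fixed $x$ and $y\sim\mu$, a good round exists with probability at least $1-\varepsilon/2$.

*Proof.* The potential $\|u_j(x)\|^2$ starts at one and never increases. Suppose the first condition fails. Since $(1+\gamma^2)P_jx\in\mathcal K_{j+1}$, the potential falls by at least $2\gamma^2\eta-\gamma^4\ge\gamma^2\eta$. So the first condition fails in at most $1/(\eta\gamma^2)$ rounds. The same holds for the second.

Call a round *heavy* if, given the earlier training samples, the third condition fails with probability greater than $\varepsilon'$ over $y$. Except with probability $Te^{-M\varepsilon'}\le\varepsilon/4$, every heavy round draws a training sample $y_i$ that violates this condition. A suitable point $P_jx\pm\gamma gu_j(y_i)\in\mathcal K_{j+1}$ then lowers the potential by at least $\gamma^2$. In that case there are at most $\gamma^{-2}$ heavy rounds.

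Except with probability $T\varepsilon'=\varepsilon/4$, the third condition holds in all other rounds. Altogether at most $3/(\eta\gamma^2)<T$ rounds are excluded. ∎

**Step 2.** We bound the length of the encoding.

**Lemma 6.** The sketch needs at most $C\exp(C\sqrt{\ln n}/c)\ln(n/\varepsilon)$ bits.

*Proof.* Call the vectors $\pm gu_j(y_i)$ from all rounds *atoms*. Each $\mathcal K_j$ lies in $\Lambda$ times their closed convex hull, where $\Lambda=\gamma T(1+\gamma^2)^T=O(1/\gamma)$.

We apply Maurey's sampling argument. The average of $s$ atoms drawn from a convex combination has mean squared error at most $1/s$. Take $s=\lceil9\Lambda^2/\eta^2\rceil$, and round each group element to $G_0$. After scaling by $\Lambda$, rounding adds error at most $2\Lambda/n\le\eta/3$. Thus $s\lceil\log_2(2|G_0|TM)\rceil$ bits describe $P_jx$ within $\eta$. Add the norm and the signs, sum over the rounds, and use (1). ∎

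**Step 3.** The signs of a Gaussian functional at two unit vectors with inner product $z$ agree with probability $\frac12+\frac1\pi\arcsin z$. By Hoeffding's inequality, except with probability $\varepsilon/4$, the following holds in all rounds. The signs match if the signatures have inner product at least $\rho^{2q}$, and they do not match if it is at most $\rho^{2q}/2$. Assume this event.

**Lemma 7.** No round objects to a close pair. Every good round objects to a distant pair.

*Proof.* Write $u=u_j(x)$ and $u'=u_j(y)$.

Suppose that $\|x-gy\|\le r_0$ and $\tilde S>r_0^2+4\beta$. Then $S\ge r_0^2+2\beta$. With $I=\langle u,gu'\rangle$, inequality (3) gives $S-2I\le r_0^2$. Hence $U\ge I\ge\beta$ and $\tilde U\ge\beta/2$. Moreover,

$$\frac IU\ge\frac{2I}{\|u\|^2+\|u'\|^2}=\frac{2I}{2I+\|u-gu'\|^2}\ge\rho.$$

By Lemma 4(a) the signs match, so the round does not object.

Now let the pair be distant and the round good. By (2), every $g$ satisfies $\langle P_jx-gP_jy,\ u-gu'\rangle\le4\eta$. Expanding $\|x-gy\|^2$ at the minimizer in the definition of $S$ gives

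$$r_0^2+8\beta\le S+2\gamma+8\eta.$$

Therefore $\tilde S>r_0^2+4\beta$. If $\tilde U<\beta/2$, the round objects.

Otherwise $U\ge\beta/4$. Lemma 4(b) then applies to the normalized residuals with $\sigma=e^{-\lambda}$ and $\Delta=8/(\beta n)$. The inner product of the signatures is at most

$$n^{\kappa/2}e^{-\lambda q}+\frac{8q}{\beta n}\ \le\ e^{-3}e^{-\lambda q/2}+\frac{8q}{\beta n}\ \le\ \frac{\rho^{2q}}2.$$

The last step uses $\lambda\ge4\ln(1/\rho)$ and (1). So the signs do not match, and the round objects. ∎

Lemmas 5–7 prove the following.

**Theorem 8.** For every $c_0>1$ and $\kappa>0$ there are $C$ and $n_0$ with this property. Suppose the action is $(n,\kappa)$-resolved at scale $r$, with $n\ge n_0$. Then for every $\mu$, every $c\ge c_0$ and every $\varepsilon\in(0,1/2]$, there is a recognition scheme with

$$m\le C\exp\big(C\sqrt{\ln n}/c\big)\ln(n/\varepsilon).$$

It depends on $\mu$ only through independent samples.

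### 3. Application to Planar Frames

The planar motion group is not compact. We replace the plane by a large sphere, as in [11].

**Theorem 9.** Fix $c>1$ and let $n$ be large. For every distribution $\mu$ on frames, every $r\ge1/n$ and every $\varepsilon\in(0,1/2]$, there is a recognition scheme with

$$m\le C\exp\big(C\sqrt{\ln n}/c\big)\ln(n/\varepsilon).$$

The constant $C$ depends only on $c$, and is absolute for $c\ge2$.

*Proof.* Lift each frame vertically to the north cap of a sphere of radius $n^{10}$, and extend it by zero. Let $G=SO(3)$, and let $\mathcal X$ consist of all rotated lifts.

A rotation that moves the pole by more than $3n$ makes the two supports disjoint. So does a planar motion with $|b|>3n$. Any other rotation is a turn about the polar axis followed by a tilt of angle at most $3n^{-9}$. In the vertical chart, on the cap of radius $10n$, it differs by $O(n^{-8})$ from a planar motion with $|b|\le3n$. Every such planar motion arises in this way.

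The chart distorts area on this cap by a factor $1+O(n^{-18})$. Frames are 1-Lipschitz and have norm $O(n^2)$. Hence the spherical and planar orbit distances differ by $O(n^{-7})$.

An $n^{-14}$-net of $SO(3)$ has at most $n^{43}$ elements. Rounding to it changes an image by $O(n^{-3})\le r/n$. Now apply Theorem 8 with threshold $(1+1/n)r$ and gap $(c+1)/2$. ∎

The same net argument applies directly to Lipschitz images of the celestial sphere seen at unknown attitude. Also, since the dependence on $\varepsilon$ is logarithmic, a union bound over many comparisons costs only a logarithmic factor in their number.

### 4. Construction of the Wave Directions

Fix $\delta\in(0,1)$ and let $k\to\infty$. Let $Q=\{0,\dots,L-1\}^t$ and $K=L^t$, where

$$L\le k^{0.9},\qquad t\le k,\qquad K\ge e^{\delta k}.$$

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma 10.** For uniform $\alpha\in\mathbb T^t$, with probability $1-o(1)$, every nonzero $a\in\mathbb Z^Q$ with $\|a\|_1\le k$ satisfies

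$$\Big|\sum_{\omega\in Q}a_\omega e^{i\langle\omega,\alpha\rangle}\Big|\ge K^{-21k}.$$

*Proof.* Let $\Gamma$ be the support of $a$. Let $\nu(\omega)$ be the vector of all monomials of degree at most two in $\omega$. Let $h$ be the rank of $\nu(\Gamma)$, and put

$$h_0=\lceil(\ln k)^3\rceil,\qquad H=\max(h,h_0).$$

We show that there are few vectors of small rank, and that in a vector of large rank one term can be isolated in few steps.

*Counting.* There are at most $K^H$ choices for the span of $\nu(\Gamma)$. Given the span, let $Z$ be the set of all $\omega\in Q$ for which $\nu(\omega)$ lies in it. We bound $|Z|$ by counting standard monomials, in the manner of [14].

The standard monomials of the vanishing ideal of $Z$ form a basis of the functions on $Z$. They are closed under division, and their exponents are less than $L$. At most $h$ of them have degree at most two. A monomial involving $s$ variables has at least $s^2/2$ divisors of degree at most two. So every standard monomial involves at most $\sqrt{2h}$ variables, and $|Z|\le(tL)^{\sqrt{2h}}$.

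The number of vectors $a$ with a given $H$ is therefore at most

$$K^H(2|Z|+1)^k\le K^Hk^{3k\sqrt H}\le K^{2H}.\tag{4}$$

The last step uses $\sqrt H\ge(\ln k)^{3/2}$ and $\ln K\ge\delta k$.

*Isolating a term.* We find a point $\omega_*\in\Gamma$ and integer polynomials $F_1,\dots,F_s$ of degree at most two such that:

- $s\le3k/H$;
- each $F_j$ has coefficient $\ell_1$-norm at most $k^{3H}$;
- their product vanishes on $\Gamma\setminus\{\omega_*\}$ but not at $\omega_*$.

If $h<h_0$, the affine dimension of $\Gamma$ is less than $h_0$. So fewer than $h_0$ coordinates distinguish its points. Take any $\omega_*\in\Gamma$, and use the factors $\omega_l-e$ for these coordinates $l$ and all $e\in\{0,\dots,L-1\}$ other than $(\omega_*)_l$. There are at most $h_0L\le3k/h_0$ of them.

If $h\ge h_0$, identify points with their vectors $\nu(\omega)$. Remove disjoint bases of the span from $\Gamma$ until the remainder no longer spans. At most $k/h$ bases are removed. Choose $\omega_*\in\Gamma$ outside the span of the remainder.

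If a removed basis contains $\omega_*$, delete $\omega_*$ from it. Otherwise choose an element $\omega'$ with nonzero coefficient in the expansion of $\omega_*$, and split the basis into $\{\omega'\}$ and the rest. Distinct points have nonproportional vectors, so neither piece spans $\omega_*$.

We have now covered $\Gamma\setminus\{\omega_*\}$ by at most $2k/h+1\le3k/h$ sets whose spans miss $\omega_*$. For each set, Cramer's rule gives an integer functional that vanishes on it but not at $\omega_*$. Its $\ell_1$-norm is at most $(hL^2)^h\le k^{3h}$. These functionals are the required polynomials.

*Bounding the sum.* Put $z_l=e^{i\alpha_l}$ and

$$B_j(z)=\sum_\omega a_\omega F_1(\omega)\cdots F_j(\omega)\,z^\omega.$$

Then $B_0$ is the sum in the lemma. Also $|B_s|\ge1$, since $B_s$ is a single term with a nonzero integer coefficient. With $D_l=z_l\,\partial/\partial z_l$, we have $B_j=F_j(D_1,\dots,D_t)B_{j-1}$.

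Let $B$ be any polynomial of degree less than $L$ in each variable, and put $\sigma=K^{-3H}$. Except with probability $L\sigma$,

$$|D_lB|\le(L/\sigma)|B|.$$

To see this, fix the other variables. If $B$ does not then vanish identically, $z_l$ is at distance at least $\sigma$ from all its roots except with probability $L\sigma$. The bound follows from the formula for the logarithmic derivative.

Apply this to every $B_{j-1}$ and every $D_{l'}B_{j-1}$. Except with probability $6k^4\sigma$, all $j$ satisfy

$$|B_j|\le k^{3H}(L/\sigma)^2|B_{j-1}|\le K^{7H}|B_{j-1}|.$$

Hence $|B_0|\ge K^{-7Hs}\ge K^{-21k}$. By (4), the total failure probability is at most $\sum_{H\ge1}6k^4K^{-H}=o(1)$. ∎

### 5. Near Independence of Short Sketches

Let $v$ be uniform on a finite set $V\subset\mathbb Z^t$. Let $\chi\in\mathbb T^Q$ be an independent random *mask* satisfying

$$|\mathbb E\,e^{i\langle a,\chi\rangle}|\le\zeta\qquad\text{for all }a\in\mathbb Z^Q\text{ with }0<\|a\|_1\le k.$$

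Let $\phi$ be independent and uniform on $\mathbb T^Q$. Call $\omega\in Q$ *linked* if $\omega+v\in Q$. For linked $\omega$, put

$$\phi'_\omega=\phi_{\omega+v}+\chi_{\omega+v}+\mathcal N(0,3\delta)\pmod{2\pi},\tag{5}$$

with independent noises. The other coordinates of $\phi'$ are fresh uniform phases. Given $(v,\chi)$, each of $\phi$ and $\phi'$ is uniform.

**Lemma 11.** Encode $\phi$ and $\phi'$ separately into $m\ge1$ bits each, by any two encoders. Averaged over $(v,\chi)$, the total variation distance between the conditional joint law of the sketches and the product of their marginals is at most

$$C\ln K\,(m/\delta)^{3/2}\big(|V|^{-1}+\zeta+e^{-\delta k/2}\big)^{1/2}+C/K,$$

where $C$ is absolute.

*Proof.* *Fisher matrices.* Let $p_i(z)$ be the probability that the first encoder outputs $i$ on $z+\sqrt\delta\,\xi$, where $\xi$ is standard Gaussian. Discard outputs for which this is identically zero. The remaining $p_i$ are smooth and positive, with

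$$\frac{\nabla p_i}{p_i}=\delta^{-1/2}\,\mathbb E[\xi\mid i],\qquad\frac{\nabla^2p_i}{p_i}=\delta^{-1}\,\mathbb E[\xi\xi^\top-I\mid i].$$

Jensen's inequality applied to Gaussian exponential moments gives

$$\|\mathbb E[\xi\mid i]\|^2\le2\ln(1/p_i),\qquad\|\mathbb E[\xi\xi^\top-I\mid i]\|_F\le4\ln(1/p_i)+1.$$

For the second bound, use $\mathbb E\exp(\frac14\langle\xi\xi^\top-I,A\rangle)\le e^{1/8}$ for symmetric $A$ with $\|A\|_F=1$. There are at most $2^m$ outputs, so $\sum_ip_i\ln(1/p_i)\le m$ and $\sum_ip_i\ln^2(1/p_i)\le Cm^2$.

Put $\psi_i=\sqrt{p_i}$ and $J=4\sum_i\nabla\psi_i\nabla\psi_i^\top$. At every $z$,

$$\operatorname{tr}J\le2m/\delta,\qquad\sum_i\|\nabla^2\psi_i\|_F^2\le C(m/\delta)^2.\tag{6}$$

The mean of $J$ over the torus is $\bar J=4\sum_{i,a}|\hat\psi_i(a)|^2aa^\top$. Integer vectors satisfy $\|a\|_1\le\|a\|_2^2$. Hence Parseval's identity and (6) give

$$\sum_{\omega,\omega'}|\bar J_{\omega\omega'}|\le4\sum_{i,a}|\hat\psi_i(a)|^2\|a\|_2^4\le C(m/\delta)^2.\tag{7}$$

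Define $p'_j$ and $J'$ in the same way for the second encoder.

*Interpolation.* Let $(z,z')$ be distributed as in (5), with noise variance $s$ in place of $3\delta$. For fixed $(v,\chi)$, put $\Pi_s(i,j)=\mathbb E\,p_i(z)p'_j(z')$. Then $\Pi_\delta$ is the law of the sketches.

At $s=4\ln K$, the density of each wrapped noise is within $O(K^{-2})$ of uniform. So $\Pi_s$ is then within $C/K$ of the product law.

Differentiating the Fourier series gives

$$\partial_s\Pi_s(i,j)=-\frac12\sum_{\omega\text{ linked}}\mathbb E\big[\partial_{\omega+v}p_i(z)\,\partial_\omega p'_j(z')\big].$$

By Cauchy–Schwarz with weights $p_ip'_j$,

$$4\|\partial_s\Pi_s\|_1^2\le\mathbb E\sum_{\omega,\omega'\text{ linked}}J(z)_{\omega+v,\omega'+v}\,J'(z')_{\omega\omega'}.\tag{8}$$

*Averaging.* Expand both matrices in (8) in Fourier series. Only matching modes on the linked coordinates contribute. Mode $a$ carries the factor $e^{i\langle a,\chi\rangle}e^{-s\|a\|_2^2/2}$.

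For $a\ne0$ and $s\ge\delta$, the average of this factor over $\chi$ has modulus at most $\zeta+e^{-\delta k/2}$. By Parseval and (6), these modes contribute at most $(2m/\delta)^2(\zeta+e^{-\delta k/2})$ in total.

For the zero mode, $\bar J$ is positive semidefinite, so each entry is bounded by the average of two diagonal entries. Reading entries outside $Q$ as zero, we get

$$\mathbb E_v|\bar J_{\omega+v,\omega'+v}|\le\operatorname{tr}\bar J/|V|.$$

By (7) applied to $\bar J'$, the zero mode contributes at most $C(m/\delta)^3/|V|$.

Take square roots, apply Jensen's inequality, and integrate over $\delta\le s\le4\ln K$. ∎

### 6. Limits of Compressive Recognition and Rotation Determination

#### The Texture

Fix $c>1$ and let $n\to\infty$. Set

$$\delta=\frac1{2c^2},\qquad k=\Big\lfloor\sqrt{\frac{\ln n}{84\delta}}\Big\rfloor,\qquad\ell=\lfloor k^{0.3}\rfloor,\qquad L=\ell^3,\qquad t=\Big\lceil\frac{\delta k}{\ln L}\Big\rceil.$$

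Let $V=\{0,\dots,\ell-1\}^t$ and $\tau=n^{-1/2}$. Then $e^{\delta k}\le K\le e^{2\delta k}$, $|V|=K^{1/3}$ and $K^{-21k}\ge\tau$.

For each integer $j\ne0$, we have $\mathbb E_\alpha|\mathbb E_ve^{ij\langle v,\alpha\rangle}|^2=1/|V|$. By the Erdős–Turán inequality, the angles $\langle v,\alpha\rangle$ have discrepancy $o(1)$ for all but an $o(1)$ fraction of $\alpha$. Fix an $\alpha$ with this property that also satisfies Lemma 10.

Let $f_\omega\in\mathbb R^2$ be the unit vector at angle $\langle\omega,\alpha\rangle$. By Lemma 10, the $2K$ vectors $\pm f_\omega$ are at mutual distance at least $\tau$.

Define amplitudes, equal to zero outside $Q$, by

$$A(\omega)=\prod_{l=1}^t\sqrt{\frac2{L+1}}\,\sin\frac{\pi(\omega_l+1)}{L+1}.$$

Then $\sum A^2=1$ and $\max A^2\le(2/L)^t\le K^{-1/2}$. A unit shift moves each one-dimensional factor by at most $\pi/L$ in $\ell_2$. So, uniformly over $v\in V$,

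$$\sum_\omega A(\omega)A(\omega+v)\ge1-5t\ell^2/L^2=1-o(1).\tag{9}$$

With the window $w(p)=\max(0,1-|p|/n)$, put

$$x_\phi(p)=\frac{w(p)}{2\sqrt K}\sum_{\omega\in Q}A(\omega)\cos\big(\langle f_\omega,p\rangle+\phi_\omega\big).$$

This is a frame, since $\sum A\le\sqrt K$. Let $\mu$ be its law for uniform $\phi$, and set

$$E=\frac{\|w\|^2}{8K}=n^{2-o(1)},\qquad r^2=3\delta E=\frac{3E}{2c^2}.$$

To draw a *matched pair*, take $v$ uniform in $V$ and $b\sim\mathcal N(0,n^{4/3}I_2)$. Put $\chi_\omega=\langle f_\omega,b\rangle$, draw $(\phi,\phi')$ by (5), and let $x=x_\phi$ and $y=x_{\phi'}$. The *true motion* has angle $\theta_*=\langle v,\alpha\rangle$ and translation $b$. By Lemma 10, the mask satisfies the hypothesis of Section 5 with $\zeta=\exp(-n^{1/3}/2)$.

#### Analysis

**Lemma 12.** Each of the following holds with probability $1-o(1)$.

- (a) In a matched pair, the true motion brings $x$ within $r$ of $y$.
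- (b) In a matched pair, every motion whose angle differs from $\theta_*$ by more than $2\tau$ leaves distance greater than $cr$.
- (c) Two independent samples from $\mu$ satisfy $d(x,y)>cr$.*Proof.* For $g(p)=R_\theta p+b'$, the inner product $\langle y,x\circ g\rangle$ equals

$$\frac1{8K}\sum_{\omega,\omega',\pm}A(\omega)A(\omega')\operatorname{Re}\Big[e^{i(\phi'_{\omega'}\pm(\phi_\omega+\langle f_\omega,b'\rangle))}\int w(p)w(gp)\,e^{i\langle f_{\omega'}\pm R_\theta^{-1}f_\omega,\,p\rangle}dp\Big].$$

Call a term *resonant* if $|f_{\omega'}\pm R_\theta^{-1}f_\omega|<\tau/3$. For every other term, integration by parts bounds the integral by $O(n/\tau)$. These terms contribute $O(n^{3/2})=o(E)$ in total. Taking $y=x$ and $g$ the identity shows that every $x_\phi$ has squared norm $(1+o(1))E$.

By separation, each $\omega$ and each $\omega'$ occurs in at most one resonant term. That term has size at most $E\,A(\omega)A(\omega')$.

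Condition on $(v,b)$. The resonant sum is a function of independent phases and noises. Each variable affects at most two terms, and each term involves at most three variables. By McDiarmid's inequality, the sum deviates from its mean by more than $\sigma E$ with probability at most $2\exp(-\Omega(\sigma^2\sqrt K))$.

A term has mean zero unless the pair is matched, the sign is minus, and $\omega=\omega'+v$. Such a term is resonant only if $|\theta-\theta_*|\le\tau$.

At the true motion all these terms are resonant, and $|b|=o(n)$ with probability $1-o(1)$. By (9), the inner product is then $(e^{-3\delta/2}+o(1))E$ with probability $1-o(1)$. Since $2(1-e^{-3\delta/2})<3\delta$, this proves (a).

For (b) and (c), motions with $|b'|>2n$ give disjoint supports. Cover the other motions by a net of size $n^{O(1)}$, with spacing $n^{-2}$ in angle and translation. Since $\sqrt K/\ln n\to\infty$, a union bound shows that every relevant inner product is at most $(1/10+o(1))E$. The squared distance therefore exceeds $3E/2=c^2r^2$. ∎

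**Theorem 13.** Fix $c>1$, and take $\mu$ and $r$ as above, so that $r\ge1$ for large $n$. Suppose each frame is encoded separately, by arbitrary encoders with shared randomness, into

$$m\le\exp\Big(\frac{\sqrt{\ln n}}{150\,c}\Big)$$

bits. Then, as $n\to\infty$:

- (a) No decoder distinguishes a matched pair from an independent pair with advantage more than $o(1)$. In particular, no such scheme for $(\mu,r,c,1/3)$ exists.
- (b) Every estimate $\hat\theta$ computed from the sketches satisfies $\Pr[|\hat\theta-\theta_*|\le\theta_0]\le\theta_0/\pi+o(1)$ for all $\theta_0\in[0,\pi]$.

*Proof.* Fix the shared randomness. We have $\delta k=(1-o(1))\sqrt{\ln n}/(c\sqrt{168})$, so $m\le e^{\delta k/10}$. The bound in Lemma 11 is at most

$$O_c\big(k\,e^{3\delta k/20-\delta k/6}\big)+C/K=o(1).$$

Thus the joint law of $v$ and the two sketches is within $o(1)$ of a law in which all three are independent.

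This gives the first assertion of (a). By Lemma 12, a scheme with error $1/3$ would have advantage at least $1/3-o(1)$, which gives the second. Part (b) follows because $\theta_*$ is a function of $v$ with discrepancy $o(1)$. ∎

By contrast, Lemma 12 shows that the uncompressed frames determine $\theta_*$ to within $2n^{-1/2}$ with probability $1-o(1)$.

### 7. Conclusion

Let $m^*(N,c)$ be the least number of bits that suffices for recognition with error $1/3$, for every distribution on frames and every $r\ge N^{-1/2}$. For each fixed $c\ge2$ and all sufficiently large $N$, Theorems 9 and 13 give

$$\log m^*(N,c)=\Theta\Big(\frac{\sqrt{\log N}}c\Big),$$

with absolute constants. For fixed $1<c<2$ the same holds with constants depending on $c$.

The lower bound uses a specially constructed texture. It applies to digitized folds, gradient histograms, corner lists and learned descriptors alike.

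The upper bound counts stored or transmitted bits. Its encoder reads the whole frame, and we make no claim about its running time or its realization in a focal plane array.
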